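# The Price of Inexactness in Robust Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Coordinate Descent (RCD) samples a fresh block of $\tau$ coordinates at every iteration, and stops its inner solver once the block residual has been reduced by a factor $\eta<1$. We determine how many outer iterations this test can cost. For convex quadratics with a separable regularizer, coordinate Lipschitz constant $L$ and quadratic growth constant $\mu$, the worst-case number of iterations needed to halve the expected error has the exact order $(1+\eta^2\log\tau)NL/(\tau\mu)$. This holds for $\eta$ bounded away from one, damping parameter $L$, $N\ge2\tau$ and $L/\mu\ge\log 2\tau$. Thus every inner solver achieves a speedup linear in $\tau$, up to one logarithm, however strongly the variables are coupled. Resampling is essential: on a fixed partition the same test can lose a factor of order $\tau$. The upper bound extends to nonquadratic functions, and rests on a sampling inequality for gradients of convex functions.

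## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^N}F(x):=f(x)+\Psi(x),\tag{1.1}$$

in which $f$ is convex and smooth, and $\Psi$ is convex and separable into coordinates.

The RCD method of Fountoulakis and Tappenden [4] attacks (1.1) by drawing $\tau$ coordinates at random and approximately minimizing a second-order model on them. Any inner solver may be used. It is stopped when the model has decreased and the block residual is at most $\eta$ times its initial value. The test can be very loose: the experiments in [4] use $\eta=0.9$ with blocks of roughly twenty thousand coordinates.

Large blocks are attractive because exact solves reduce the iteration bound $NL/\mu$ of single coordinate descent to $NL/(\tau\mu)$. It is natural to ask how much of this gain survives the loose test. A single iteration suggests that none of it does. The residual may be dominated by directions of high curvature, and removing them passes the test while gaining only about $1/\tau$ of the available decrease.

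We show that such iterations cannot continue for long. Reducing the residual on a *fresh random* block also reduces it on the coordinates that were not sampled, unless the step pays with a decrease of $F$. Over many iterations the loss is a factor $1+\eta^2\log\tau$, and this factor is attained.

### 1.1. Literature review

The complexity of randomized coordinate descent for (1.1) was established by Richtárik and Takáč [11]. For exact block solves on quadratics, a speedup at least linear in the block size follows from Qu, Richtárik, Takáč and Fercoq [10]; see also [9]. Tu et al. bound the curvature of random blocks by matrix concentration [15], and show that random blocks can be much better than a fixed partition [16]. These results all assume exact solves.

The relative residual test goes back to Dembo, Eisenstat and Steihaug [3], and was adapted to $\ell_1$-regularized problems in [2]. The paper [4] proves convergence of its block version, and the sequel [5] proves complexity bounds under a strengthened test. Both estimate the progress of one iteration at a time. Their estimates therefore involve the Lipschitz constant of the whole block, which can be as large as $\tau L$, and then they show no gain from using blocks.

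Other analyses measure the inner error differently: by the value of the subproblem [7, 14], in the norm of the underlying projection [8], or relative to the length of the step [18]. A fixed relative residual does not control these quantities uniformly in the conditioning of the block. We know of no earlier bound for the residual test that is free of block constants, and of no lower bound.

Our main tool is a sampling inequality, whose linear case is a relative of Rudelson's lemma [12]. Learning bounds of a similar shape, with higher powers of the logarithm, appear in [13]. Its proof uses three known ideas: symmetrization by a second sample, chaining with truncated increments as in Bourgain [1] and Haviv and Regev [6], and the construction of nets from the runs of a simple algorithm as in Zhang [17]. Here a single run of coordinate descent generates the nets at all scales. The scales then share one budget, which is why only one factor $\log\tau$ appears.

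### 1.2. Core ideas and major contributions

1. **A sampling inequality.** A random block controls the norm of the full gradient of a convex function, even at a point chosen after the block has been seen (Theorem 4.2). Only coordinate Lipschitz continuity is required.
2. **Complexity without block constants.** We bound the residual and the objective error of RCD for an arbitrary inner solver (Theorems 5.2 and 5.5). The bounds are global for quadratic $f$, which includes the lasso, and local when $f$ has a Lipschitz Hessian. If the inner solver works with $f$ in place of its model, they are global for every convex $f$ with coordinate Lipschitz gradient.
3. **A matching lower bound.** The factor $1+\eta^2\log\tau$ is attained on least squares problems (Theorem 6.2). Hence $\eta=O(1/\sqrt{\log\tau})$ is necessary and sufficient to retain the worst-case complexity of exact solves.
4. **The role of resampling.** With a fixed partition, the test can destroy the whole speedup on a problem where exact solves retain it (Theorem 6.4).

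### 1.3. Format of the paper

Section 2 fixes notation, and Section 3 describes the algorithm and the properties of its steps. The sampling inequality is proved in Section 4 and applied in Section 5. Section 6 contains the lower bounds.

## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean, $\|t\|_H^2=\langle t,Ht\rangle$, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Coordinates and blocks

We write $x^i$ for a coordinate of $x$, $x^S$ for the subvector indexed by $S$, $U_i$ for a unit vector, and $U_S$ for the matrix with columns $U_i$, $i\in S$. Components of gradients and residuals carry subscripts. A *random block* is a uniformly distributed subset of $\{1,\dots,N\}$ of size $\tau$, and $p:=\tau/N$.

We assume that $\Psi(x)=\sum_i\Psi_i(x^i)$, with each $\Psi_i$ proper, closed and convex, and write $\Psi_S$ for the sum over $S$. The solution set $X^*$ is assumed nonempty, and $\Delta(x):=F(x)-\min F$.

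### 2.2. Coordinate Lipschitz continuity of $f$

Throughout, $f$ is convex and differentiable, and

$$|\nabla_if(x+sU_i)-\nabla_if(x)|\le L|s|\qquad\text{for all }x,i,s.\tag{2.1}$$

Its Bregman distance is $D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0$.

**Lemma 2.1.** *If $|\nabla_if(z)-\nabla_if(y)|\ge\delta>0$, then one of the points $z'=z\pm(\delta/L)U_i$ satisfies $D(z',y)\le D(z,y)-\delta^2/(2L)$. Consequently, for all $i,j$,*

$$|\nabla_if(x)-\nabla_if(y)|^2\le2LD(x,y),\qquad|\nabla_if(x+sU_j)-\nabla_if(x)|\le L|s|.\tag{2.2}$$

*Proof.* The function $D(\cdot,y)$ has gradient $\nabla f(\cdot)-\nabla f(y)$ and satisfies (2.1). The downhill move therefore decreases it by at least $\delta^2/L-\delta^2/(2L)$. Since $D\ge0$, the first inequality in (2.2) follows. The second follows from the first and $D(x+sU_j,x)\le Ls^2/2$. ∎

### 2.3. Stationarity measures

Define

$$\Phi_i(a,u):=L\big(a-\operatorname{prox}_{\Psi_i/L}(a-u/L)\big),\qquad G_i(x):=\Phi_i(x^i,\nabla_if(x)).$$

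The vector $G$ is the residual of [4] with parameter $\beta=1/L$. If $\Psi=0$, then $\Phi_i(a,u)=u$ and $G=\nabla f$. Since both $\operatorname{prox}$ and $\mathrm{Id}-\operatorname{prox}$ are nonexpansive,

$$|\Phi_i(a,u)-\Phi_i(a',u')|\le L|a-a'|+|u-u'|.\tag{2.3}$$

We also use $\sigma_S(x):=\operatorname{dist}\big(0,\nabla_Sf(x)+\partial\Psi_S(x^S)\big)$. We have

$$\|G_S(x)\|\le\sigma_S(x),\qquad G_i(x)^2\le2L\Delta(x).\tag{2.4}$$

The first inequality follows from (2.3), because $\Phi_i(a,u)=0$ exactly when $-u\in\partial\Psi_i(a)$. The second holds because a proximal step on coordinate $i$ decreases $F$ by at least $G_i(x)^2/(2L)$.

## 3. The Algorithm

Given a point $x$ and a block $S$, put $H:=\nabla^2_Sf(x)+\rho I$ and define

$$\ell(t):=-\langle\nabla_Sf(x),t\rangle+\Psi_S(x^S)-\Psi_S(x^S+t),\qquad Q(t):=-\ell(t)+\tfrac12\|t\|_H^2,$$

$$g(t):=\Phi_S\big(x^S+t,\ \nabla_Sf(x)+Ht\big).$$

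Thus $Q$ is the model, $g$ is its residual, and $g(0)=G_S(x)$.

> **Algorithm 1 (RCD).**
>
> 1. Choose $x_0\in\operatorname{dom}\Psi$, $\eta\in[0,1)$, $\rho\in(0,L]$ and $0<\theta<\xi<1/2$. For $k=0,1,\dots$, perform Steps 2–4.
> 2. Draw a random block $S_k$, independently of the past. If $g(0)=0$, set $x_{k+1}=x_k$ and go to the next iteration.
> 3. Find any $t$ such that
> $$\tfrac12\|t\|_H^2\le(1-\xi)\ell(t),\tag{3.1}$$
> $$\|g(t)\|\le\eta\|g(0)\|,\tag{3.2}$$
> $$\operatorname{dist}(0,\partial Q(t))\le2\eta\|g(0)\|.\tag{3.3}$$
> 4. Backtrack from $\alpha=1$ until $F(x_k)-F(x_k+\alpha U_{S_k}t)\ge\theta\ell(\alpha t)$, and set $x_{k+1}=x_k+\alpha U_{S_k}t$.

### 3.1. The stopping conditions (Step 3)

The matrix $H$ is that of "RCD v.2" in [4], and (3.1)–(3.2) are the stopping conditions of [4, Section 5]. Condition (3.3) follows from (3.2) when $\Psi=0$. In general, both follow from the test used in [5],

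$$\operatorname{dist}(g(t),\partial Q(t))^2+\|g(t)\|^2\le\eta^2\|g(0)\|^2.$$

We need (3.3) only for bounds on function values.

The exact minimizer of $Q$ satisfies all three conditions, since it has $g(t)=0$ and $\ell(t)\ge\|t\|_H^2$. An *inner solver* is any measurable rule for selecting $t$. It may be randomized and may depend on the past.

### 3.2. Admissible steps (Step 4)

The analysis uses only the following properties of a step.

**Definition 3.1.** Let $A\ge1$. A step from $x$ to $y$ that changes only coordinates in $S$ is *$(\eta,A)$-admissible* if $F(y)\le F(x)$ and, with $e:=\sqrt{AL(F(x)-F(y))}$,

- (a) $2LD(x,y)\le e^2$;
- (b) $\|G_S(y)\|\le\eta\|G_S(x)\|+e$;
- (c) $\sigma_S(y)\le2\eta\|G_S(x)\|+e$;
- (d) either $\Psi=0$ or $L\|y-x\|\le e$.

The next lemma verifies these properties for RCD. For quadratic $f$ it applies with $M=0$, and hence from every starting point.

**Lemma 3.2.** *Let $f$ be twice continuously differentiable, with $\|\nabla_S^2f(x+U_St)-\nabla_S^2f(x)\|\le M\|t\|$ for all $x,t$ and all blocks $S$. Suppose that $3M^2\Delta(x_0)<\rho^3$. Then Algorithm 1 always accepts $\alpha=1$, and its steps are $(\eta,A)$-admissible with $A=5L/(\xi\rho)$. If $\Psi=0$, one may take $A=5/\xi$. Condition (3.3) is needed only for (c).*

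*Proof.* The null step in Step 2 is admissible. Otherwise let $x=x_k$ and $B=\nabla^2_Sf(x)$. For $\alpha\in[0,1]$,

$$F(x)-F(x+\alpha U_St)\ge\alpha\ell(t)-\tfrac12\alpha^2\langle t,Bt\rangle-\tfrac16M\alpha^3\|t\|^3.\tag{3.4}$$

If $M\|t\|>\rho$, take $\alpha=\rho/(M\|t\|)$. Since $\ell(t)\ge\frac12\|t\|_H^2$, the right side is at least $\rho\alpha^2\|t\|^2/3=\rho^3/(3M^2)>\Delta(x_0)$, which is impossible.

Hence $M\|t\|\le\rho$. For $y=x+U_St$, (3.4) and (3.1) give

$$F(x)-F(y)\ge\ell(t)-\tfrac12\|t\|_H^2\ge\xi\ell(t)\ge\tfrac\xi2\|t\|_H^2.$$

So the unit step is accepted, and $e^2\ge\frac12A\xi L\|t\|_H^2\ge\frac52L\|t\|_H^2$. Taylor's formula gives

$$D(x,y)\le\tfrac12\langle t,Bt\rangle+\tfrac13M\|t\|^3\le\tfrac12\|t\|_H^2,$$

$$\|\nabla_Sf(y)-\nabla_Sf(x)-Ht\|\le\tfrac32\rho\|t\|\le e.$$

The first bound proves (a). The second, with (2.3), (3.2) and (3.3), proves (b) and (c). Finally, $A=5L/(\xi\rho)$ gives $e^2\ge L^2\|t\|^2$, which is (d). ∎

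### 3.3. Examples

**3.3.1. General convex functions.** Suppose the inner solver minimizes $P(y)=F(y)+\frac L2\|y-x\|^2$ over the block, and stops when

$$\operatorname{dist}(0,\partial_SP(y))\le\eta\|G_S(x)\|,\qquad F(x)-F(y)\ge\xi\big(D(x,y)+\tfrac L2\|y-x\|^2\big).$$

The exact block minimizer passes both tests, because it satisfies $F(x)-F(y)\ge D(x,y)+L\|y-x\|^2$.

With $A=2/\xi$ we have $e^2\ge2LD(x,y)+L^2\|y-x\|^2$, and so $\sigma_S(y)\le\eta\|G_S(x)\|+e$. By (2.4) the step is admissible. Neither second derivatives nor a condition on $x_0$ are needed.

**3.3.2. A poor single step.** Split the coordinates into halves $W$ and $W^c$, and let

$$f(x)=\tfrac\mu2\|x^W\|^2+\tfrac12s^2,\qquad s=\sum_{i\notin W}x^i.$$

Take $\Psi=0$, $\mu\le L=\rho=1$, $\xi\le1/4$ and $\eta^2\tau\ge8$. Suppose that $x^W=\mathbf 1$, that $s^2=8\mu^2/\eta^2$, and that $S$ meets each half in at least $\tau/4$ coordinates.

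The step that cancels $s$ by equal changes on $S\setminus W$ satisfies (3.1)–(3.3), and decreases $f$ by $4\mu^2/\eta^2$. The exact step decreases $f$ by at least $\mu^2\tau/16$. An analysis of isolated iterations must therefore lose a factor of order $\eta^2\tau$.

## 4. Sampling theory for convex functions

Fix $x\in\mathbb R^N$ and 1-Lipschitz functions $\varphi_i:\mathbb R\to[0,\infty)$, and put $v_i(z):=\varphi_i(\nabla_if(z))$. In this section $S$ is a random block, and $y\in\mathbb R^N$ and $e\ge0$ are random variables that *may depend on $S$ in any way*. We assume that, for some number $d\ge0$,

$$2LD(x,y)\le e^2,\qquad\mathbf Ee^2\le d^2.\tag{4.1}$$

By (2.2), $|v_i(y)-v_i(x)|\le e$ for every $i$. Both results below are trivial if $d=0$, so their proofs assume $d>0$. We first treat bounded $e$.

**Lemma 4.1.** *Suppose also that $e\le\Lambda d$, where $\Lambda\ge2$. Let $X^2=p\,\mathbf E\|v(y)\|^2$ and $Y^2=\mathbf E\|v_S(y)\|^2$. For every $\varepsilon\in(0,1]$,*

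$$X\le(1+\varepsilon)Y+C\sqrt{\log(2/\varepsilon)\log(\tau\Lambda)}\;d.$$

*Proof.* We work with $\varepsilon\le1/2$ and rescale it at the end.

*Symmetrization.* Let $S'$ be a random block independent of $(S,y,e)$, so that $X^2=\mathbf E\|v_{S'}(y)\|^2$. Put $I=S\cup S'$, and match $S\setminus S'$ with $S'\setminus S$ by a uniformly random bijection. Let $\mathcal G$ be the $\sigma$-field generated by $S\cap S'$ and the set of unordered matched pairs. Given $\mathcal G$, the member of each pair that belongs to $S$ is chosen by an independent fair coin.

For $a\in\mathbb R^I$ write $Z(a)=\sum_{i\in S'}a_i-\sum_{i\in S}a_i$. Since $\cosh(\lambda(s-s'))\le\exp(\lambda^2(s^2+s'^2))$, every $\mathcal G$-measurable $a$ satisfies

$$\mathbf E\big[\exp(\lambda Z(a)-\lambda^2\|a\|^2)\mid\mathcal G\big]\le1\qquad(\lambda>0).\tag{4.2}$$

*Encoding.* Let $\delta_j=2^{-j}\Lambda d$ and $J=\lceil\log_2(\Lambda\sqrt\tau)\rceil$, so that $\delta_J\le d/\sqrt\tau$. Start from $z=z_0=x$ and run stages $j=1,\dots,J$. In stage $j$, as long as some $i\in I$ has $|\nabla_if(z)-\nabla_if(y)|>\delta_j$, take the least such $i$. Make the move of Lemma 2.1 with $\delta=\delta_j$, and record the letter $(j,i,\pm)$.

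Let $z_j$ be the point reached at the end of stage $j$, and let $w_j$ be the word recorded in stages $1,\dots,j$. Each move in stage $j$ decreases $D(z,y)$ by at least $\delta_j^2/(2L)$. Hence all stages terminate, and their numbers of moves $k_j$ satisfy $\sum_jk_j\delta_j^2\le e^2$. It follows that

$$\sum_{j=1}^J|w_j|\,\delta_j^2=\sum_{l=1}^Jk_l\sum_{j=l}^J\delta_j^2\le\tfrac43e^2.\tag{4.3}$$

The alphabet is $\mathcal G$-measurable and has at most $4\tau J$ letters. The points $z_{j-1}$ and $z_j$ are recovered from $w_j$ by adding to $x$ the recorded moves of stage at most $j-1$ and at most $j$, respectively. This rule makes sense for every word and does not involve $y$.

*Chaining.* Fix $i\in I$, and put $u=v_i(y)$ and $u_j=v_i(z_j)$. Then $|u_j-u|\le\delta_j$ for $0\le j\le J$; for $j=0$ this uses $e\le\Lambda d$. The numbers $b_j=(u_j-2\delta_j)_+$ satisfy

$$(u-3\delta_j)_+\le b_j\le(u-\delta_j)_+.$$

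Thus $|b_j^2-b_{j-1}^2|\le12\delta_ju$, and this difference vanishes if $u\le\delta_j$. Also $0\le u^2-b_J^2\le6\delta_Ju$. Define

$$a_i^j=(b_j^2-b_{j-1}^2)\,\mathbf 1[\varepsilon u_j\le\delta_j].$$

If the indicator is zero, then $\delta_j<2\varepsilon u$, and the sum of all such $\delta_j$ is at most $4\varepsilon u$. If $a_i^j\ne0$, then $\delta_j<u\le2\delta_j/\varepsilon$, which allows at most $m:=1+\log_2(2/\varepsilon)$ values of $j$. Therefore

$$\Big|u^2-b_0^2-\sum_{j=1}^Ja_i^j\Big|\le48\varepsilon u^2+6\delta_Ju,\qquad\sum_{j=1}^J\frac{(a_i^j)^2}{\delta_j^2}\le144mu^2.\tag{4.4}$$

*Summing over words.* The vector $a^j\in\mathbb R^I$ is a function of $I$ and $w_j$ alone. Put $B=8\tau J\Lambda^2$. Summing over all words, including the empty one,

$$\sum_wB^{-|w|}\le\sum_{k\ge0}(2\Lambda^2)^{-k}\le\exp(\Lambda^{-2}).$$

Bound the term of the actual word by the sum over all words, and apply (4.2) to each. This gives

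$$\mathbf E\exp\big(\lambda Z(a^j)-\lambda^2\|a^j\|^2-|w_j|\log B\big)\le\exp(\Lambda^{-2}).$$

By Jensen's inequality with $\lambda=1/(\gamma\delta_j^2)$, where $\gamma>0$,

$$\mathbf EZ(a^j)\le\frac{\mathbf E\|a^j\|^2}{\gamma\delta_j^2}+\gamma\delta_j^2\big(\mathbf E|w_j|\log B+\Lambda^{-2}\big).$$

Now sum over $j$, using (4.3), (4.4) and $\sum_{j\ge1}\delta_j^2\le\Lambda^2d^2/3$:

$$\sum_j\mathbf EZ(a^j)\le\frac{144m(X+Y)^2}{\gamma}+2\gamma d^2\log B.$$

The infimum over $\gamma$ is at most $34\sqrt{m\log B}\,d(X+Y)$.

For each $i$ the number $b_0^2$ is deterministic, so its sums over $S$ and $S'$ have the same expectation. The first part of (4.4) and $\delta_J\sqrt\tau\le d$ now give

$$X^2-Y^2\le48\varepsilon(X+Y)^2+40\sqrt{m\log B}\;d\,(X+Y).$$

If $X+Y>0$, divide by it and replace $\varepsilon$ by $\varepsilon/200$. Since $\log B\le C\log(\tau\Lambda)$, the lemma follows. ∎

An inner solver may take very long steps on rare blocks. Passing to a first moment on the left removes the need to exclude them.

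**Theorem 4.2.** *Under (4.1), for every $\varepsilon\in(0,1]$,*

$$\sqrt p\,\mathbf E\|v(y)\|\le(1+\varepsilon)\big(\mathbf E\|v_S(y)\|^2\big)^{1/2}+\varepsilon\sqrt p\,\|v(x)\|+C\sqrt{\log(2/\varepsilon)\log(2\tau/\varepsilon)}\;d.$$

*Proof.* Let $\Lambda=4\sqrt\tau/\varepsilon^2$ and $\mathcal E=\{e>\Lambda d\}$, so that $\mathbf P(\mathcal E)\le\Lambda^{-2}$. Put $(\hat y,\hat e)=(x,0)$ on $\mathcal E$, and $(\hat y,\hat e)=(y,e)$ elsewhere. Since $\|v(y)-v(\hat y)\|\le\sqrt N\,e\mathbf 1_{\mathcal E}$, the Cauchy–Schwarz inequality gives

$$\sqrt p\,\mathbf E\|v(y)\|\le\big(p\,\mathbf E\|v(\hat y)\|^2\big)^{1/2}+\sqrt\tau\,d/\Lambda.\tag{4.5}$$

Write $a=v(x)$, $r=\sqrt p\,\|a\|$ and $V=\|a_S\|^2-\max_{i\in S}a_i^2$. Then

$$V^2\le\sum_{i\in S}a_i^2V\le\sum_{i,j\in S,\ i\ne j}a_i^2a_j^2.$$

Two distinct coordinates both lie in $S$ with probability at most $p^2$. Hence $\mathbf EV^2\le r^4$ and $\mathbf E[V\mathbf 1_{\mathcal E}]\le r^2/\Lambda$. Moreover $\max_{i\in S}a_i\le\|v_S(y)\|+e$, so

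$$\|v_S(\hat y)\|\le\|v_S(y)\|+e+\sqrt V\,\mathbf 1_{\mathcal E}.$$

By Minkowski's inequality,

$$\big(\mathbf E\|v_S(\hat y)\|^2\big)^{1/2}\le\big(\mathbf E\|v_S(y)\|^2\big)^{1/2}+d+\varepsilon r/2.$$

Combine this with (4.5) and Lemma 4.1 for $(\hat y,\hat e)$. ∎

## 5. Complexity theory without block Lipschitz constants

Throughout this section, each $S_k$ is a random block independent of the past, and each step $x_k\to x_{k+1}$ is $(\eta,A)$-admissible. This covers Algorithm 1 under Lemma 3.2, and the method of Section 3.3.1.

Let $\mathbf E_k$ denote expectation given the history before $S_k$ is drawn, and let $e_k$ be the quantity $e$ for step $k$. Put

$$\Delta_k=\Delta(x_k),\qquad r_k=\sqrt p\,\|G(x_k)\|,\qquad d_k=(\mathbf E_ke_k^2)^{1/2},$$

$$\kappa=\frac{1}{(1-\eta)^2}\log\frac2{1-\eta}\,\log\frac{2\tau}{1-\eta},\qquad K_0=\Big\lceil\frac{\log2\tau}{1-\eta}\Big\rceil.$$

For $\eta$ bounded away from one, both $\kappa$ and $K_0$ are of order $\log2\tau$.

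Note that $\mathbf E_k\|G_{S_k}(x_k)\|^2=r_k^2$. The decreases of $F$ sum to at most $\Delta_0$, so for every $K$,

$$\sum_{k<2K}\mathbf Ed_k\le\sqrt{2KAL\Delta_0}.\tag{5.1}$$

The first lemma says that the block test contracts the *full* residual, up to a term paid for by the decrease of $F$.

**Lemma 5.1.** *With $q=(1+\eta)/2$,*

$$\mathbf E_kr_{k+1}\le qr_k+C(1-\eta)\sqrt\kappa\,d_k.$$

*Proof.* Write $x=x_k$, $y=x_{k+1}$ and $S=S_k$, and take $\varphi_i(u)=|\Phi_i(x^i,u)|$. Then $\|v(x)\|=\|G(x)\|$. By (2.3), $v_i(y)$ differs from $|G_i(y)|$ by at most $L|y^i-x^i|$, and the two are equal if $\Psi=0$. Properties (b) and (d) give

$$\|G(y)\|\le\|v(y)\|+e_k,\qquad\|v_S(y)\|\le\eta\|G_S(x)\|+2e_k.$$

By (a), Theorem 4.2 applies conditionally on the past. Take $\varepsilon=(1-\eta)/4$ and note that $(1+\varepsilon)\eta+\varepsilon\le q$. ∎

This already yields a bound on stationarity. It does not use (c), so it holds for RCD with the conditions (3.1)–(3.2) alone.

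**Theorem 5.2.** *For every $K\ge K_0$,*

$$\frac1K\sum_{k=K}^{2K-1}\mathbf E\|G(x_k)\|\le C\sqrt{\frac{\kappa A\,NL\Delta_0}{\tau K}}.$$

*Proof.* By (2.4), $r_0\le\sqrt{2\tau L\Delta_0}$. Also $q^K\le(2\tau)^{-1/2}$. Iterating Lemma 5.1 and summing the geometric series, we obtain

$$\sum_{k=K}^{2K-1}\mathbf Er_k\le\frac{2\sqrt{L\Delta_0}}{1-\eta}+C\sqrt\kappa\sum_{k<2K}\mathbf Ed_k\le C\sqrt{\kappa KAL\Delta_0},\tag{5.2}$$

where the last step uses (5.1). Divide by $K\sqrt p$. ∎

To bound function values, we compare a step with a random partial move towards a solution. The next lemma estimates that move.

**Lemma 5.3.** *If $x,x+h\in\operatorname{dom}\Psi$, $S$ is a random block and $w=x+U_Sh^S$, then*

$$\mathbf EF(w)\le(1-p)F(x)+pF(x+h)+2pL\|h\|^2.$$

*Proof.* We may assume that $\tau<N$. By convexity,

$$\mathbf Ef(w)-f(x+ph)\le\mathbf E\langle\nabla f(w),w-x-ph\rangle=p(1-p)\sum_ih^i\chi_i,$$

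where $\chi_i=\mathbf E[\nabla_if(w)\mid i\in S]-\mathbf E[\nabla_if(w)\mid i\notin S]$.

Couple the two conditional laws by replacing $i\in S$ with a uniformly chosen $j\notin S$. Marginally, $j$ is uniform on the indices other than $i$. By (2.2),

$$|\chi_i|\le L\Big(|h^i|+\frac1{N-1}\sum_{j\ne i}|h^j|\Big).$$

Hence $\mathbf Ef(w)\le f(x+ph)+2pL\|h\|^2$. Now use convexity of $f$ and the identity $\mathbf E\Psi(w)=(1-p)\Psi(x)+p\Psi(x+h)$. ∎

**Lemma 5.4.** *Let $R_k=\operatorname{dist}(x_k,X^*)>0$ and $\zeta_k=2\eta r_k+d_k$. Then*

$$\zeta_k^2\ge\frac{p\Delta_k}{27}\min\Big\{L,\frac{\Delta_k}{R_k^2}\Big\}.$$

*Proof.* Condition on the past, drop the index $k$, and put $y=x_{k+1}$. Let $x^*$ be the solution nearest to $x$, and let $w=x+\alpha U_S(x^*-x)^S$ with $\alpha\in[0,1]$. Lemma 5.3 and convexity give

$$\mathbf EF(w)\le F(x)-p\alpha\Delta+2p\alpha^2LR^2.$$

Let $u$ be the element of $\nabla_Sf(y)+\partial\Psi_S(y^S)$ of least norm. By (c), $\mathbf E\|u\|^2\le\zeta^2$. Since $y$ and $w$ agree outside $S$,

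$$F(y)\le F(w)+\langle u,y^S-x^S\rangle+\langle u,x^S-w^S\rangle.$$

The first inner product has expectation at most $\zeta^2/L$. If $\Psi\ne0$, this follows from (d). If $\Psi=0$, the inner product equals $D(x,y)+f(y)-f(x)\le e^2/L$.

The second inner product has expectation at most $\zeta\alpha\sqrt pR\le\zeta^2/(4L)+p\alpha^2LR^2$. Finally, $F(x)-\mathbf EF(y)=d^2/(AL)\le\zeta^2/L$. Together these bounds give

$$p\alpha\Delta-3p\alpha^2LR^2\le\frac{9\zeta^2}{4L}.$$

Choose $\alpha=\min\{1,\Delta/(6LR^2)\}$, for which the left side is at least $p\alpha\Delta/2$. ∎

We can now prove the main upper bound. Let $\mathcal L=\{x:F(x)\le F(x_0)\}$.

**Theorem 5.5.** *Put $\Gamma=A(1+\eta^2\kappa)$.*

*(i) Suppose that $\Delta(x)\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $\mathcal L$, where $0<\mu\le L$. Then $\mathbf E\Delta_{jK_*}\le2^{-j}\Delta_0$ for all $j\ge0$, where*

$$K_*=\Big\lceil C\Big(\Gamma\frac{NL}{\tau\mu}+K_0\Big)\Big\rceil.$$

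*(ii) Suppose that $\operatorname{dist}(x,X^*)\le R$ on $\mathcal L$, and let $0<\epsilon<\Delta_0$. The expected number of iterations until $\Delta_k\le\epsilon$ is at most*

$$C\Big(\Gamma\frac{NLR^2}{\tau\epsilon}+\Big(\Gamma\frac N\tau+K_0\Big)\log\frac{2\Delta_0}\epsilon\Big).$$

*Proof.* Suppose that $0<\Delta_0\le\bar\Delta$. Let $\omega\in(0,L]$ be a lower bound for $\Delta(x)/\operatorname{dist}(x,X^*)^2$ at the points of $\mathcal L$ with $\Delta(x)>\bar\Delta/4$.

On the event $\{\Delta_{2K}>\bar\Delta/4\}$, monotonicity and Lemma 5.4 give $\zeta_k\ge\sqrt{p\omega\bar\Delta/108}$ for all $k<2K$. On the other hand, for $K\ge K_0$, (5.1) and (5.2) give

$$\sum_{k=K}^{2K-1}\mathbf E\zeta_k\le C\sqrt{\Gamma KL\bar\Delta}.$$

By Markov's inequality,

$$\mathbf P(\Delta_{2K}>\bar\Delta/4)\le\tfrac14\qquad\text{whenever }K\ge\max\{K_0,\ C\Gamma L/(p\omega)\}.\tag{5.3}$$

The same argument applies conditionally from any stopping time.

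For (i), take $\bar\Delta=\Delta_0$ and $\omega=\mu/2$. Then (5.3) gives $\mathbf E\Delta_{2K}\le\Delta_0/2$, and we repeat.

For (ii), take $\bar\Delta=4^j\epsilon$ and $\omega=\min\{L,4^{j-1}\epsilon/R^2\}$, for $j=\lceil\log_4(\Delta_0/\epsilon)\rceil,\dots,1$. Passing from $4^j\epsilon$ to $4^{j-1}\epsilon$ takes at most $4/3$ applications of (5.3) on average. Sum their lengths, using $L/\omega\le1+LR^2/(4^{j-1}\epsilon)$. ∎

## 6. Lower bounds

In this section $\Psi=0$, $\xi\le1/4$, $\rho=L=1$ and $\mu\in(0,1]$. Other values of $\rho=L$ follow by scaling. The *halving time* is the least $k$ with $\mathbf E\Delta_k\le\Delta_0/2$.

### 6.1. The test problems

Partition the coordinates into a set $W$ and *clusters* $C_1,\dots,C_J$, and let

$$f(x)=\frac\mu2\|x^W\|^2+\frac12\sum_{j=1}^Js_j(x)^2,\qquad s_j(x)=\sum_{i\in C_j}x^i.\tag{6.1}$$

This function satisfies (2.1) with $L=1$, and it has quadratic growth with constant $\mu$.

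We always start with $x_0^W=\mathbf 1$ and $\sum_js_j(x_0)^2\le\mu|W|/10$. Since $9/16>11/20$, the halving time exceeds $k$ whenever

$$\mathbf P\big(\|x_k^W\|^2\ge\tfrac34|W|\big)\ge\tfrac34.\tag{6.2}$$

The slow solver passes the test by moving residual from a well sampled cluster to one that is sampled only once. Given $h_0$ with $\eta^2h_0\ge128$, put

$$\bar s=\Big(\frac{2\mu^2\tau}{\eta^2h_0}\Big)^{1/2},\qquad\bar\gamma=\frac{64\mu}{\eta^2h_0},\qquad\gamma^*=\frac\mu{1+\mu}.$$

Then $\bar s^2\le\mu^2\tau/64$ and $\bar\gamma\le\gamma^*$.

Suppose that $h:=|S\cap C_j|\ge h_0$ and $\nu:=\|x^{S\cap W}\|^2\in[\tau/8,\tau]$, and write $s=s_j(x)$. Suppose also that $|S\cap C_{j'}|=1$ and $s_{j'}(x)=0$. For $s'\in[0,\bar s]$ and $\gamma\in\{\bar\gamma,\gamma^*\}$, the *transfer step* from $j$ to $j'$ is

$$t^i=\begin{cases}-s/h,&i\in S\cap C_j,\\ s',&i\in S\cap C_{j'},\\ -\gamma x^i,&i\in S\cap W,\\ 0,&\text{otherwise.}\end{cases}$$

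It sets $s_j=0$ and $s_{j'}=s'$. If $s'=0$, no cluster $j'$ is needed.

**Lemma 6.1.** *A transfer step satisfies (3.1). Moreover, with $P=\sum_{l\ne j}|S\cap C_l|\,s_l(x)^2$,*

$$\|g(0)\|^2\ge h_0s^2+\tfrac18\mu^2\tau,\qquad\|g(t)\|^2\le s^2+4s'^2+P+(\mu-(1+\mu)\gamma)^2\tau.$$

*The last term is zero if $\gamma=\gamma^*$, and is at most $\frac12\eta^2h_0\bar s^2$ if $\gamma=\bar\gamma$.*

*Proof.* Direct calculation gives

$$\ell(t)=s^2+\gamma\mu\nu,\qquad\|t\|_H^2=(1+1/h)s^2+2s'^2+(1+\mu)\gamma^2\nu.$$

We have $4s'^2\le4\bar s^2=\bar\gamma\mu\tau/8\le\gamma\mu\nu$ and $(1+\mu)\gamma\le\mu$. Thus $\|t\|_H^2\le\frac32\ell(t)$, which implies (3.1). The remaining claims follow from

$$\|g(0)\|^2=hs^2+P+\mu^2\nu,\qquad\|g(t)\|^2=s^2/h+4s'^2+P+(\mu-(1+\mu)\gamma)^2\nu.\qquad∎$$

For comparison, the exact step multiplies $x^{S\cap W}$ by $1-\gamma^*$ and divides each $s_l$ by $1+|S\cap C_l|$.

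### 6.2. Resampled blocks

**Theorem 6.2.** *For all $N\ge2\tau$, $\mu\in(0,1]$ and $\eta\in[0,1)$, there are a problem (6.1) and an inner solver for which Algorithm 1 has halving time at least*

$$c\,(1+\eta^2\log\tau)\frac N{\tau\mu}.$$

*Proof.* With no clusters and exact solves, $\mathbf E\Delta_k\ge(1-2p\mu k)\Delta_0$. This proves the theorem when $\eta^2\log\tau$ is below any fixed constant. We therefore assume that $\eta^2\log\tau$, and hence $\tau$, is sufficiently large.

Take $J=\lceil\sqrt\tau\rceil$ clusters, each of size $m=\lceil(\log\tau)/(13p)\rceil$. Put $\lambda=pm$ and $h_0=\lambda/2$. Then

$$\tfrac1{13}\log\tau\le\lambda\le\tfrac1{12}\log\tau,\qquad Jm\le N/4,\qquad\eta^2h_0\ge128.$$

*The solver.* It keeps $x^W\in[0,1]^W$, one active cluster $j$ with $s=s_j\in[0,\bar s]$, and all other cluster sums equal to zero. Initially $s=\bar s$. Call a block *good* if $|S\cap C_j|\ge h_0$, if $\nu\ge\tau/8$, and if some cluster $j'$ meets $S$ exactly once. The solver acts as follows, and $j'$ becomes the active cluster after a transfer.

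1. On a good block with $s=\bar s$, it transfers with $s'=\bar s$ and $\gamma=\bar\gamma$. Then
$$\|g(t)\|^2\le(5+\tfrac12\eta^2h_0)\bar s^2\le\eta^2\|g(0)\|^2.$$
2. On a good block with $s<\bar s$, it transfers with $s'=\min\{\bar s,\max\{2s,\eta\bar s\}\}$ and $\gamma=\gamma^*$. Then
$$\|g(t)\|^2\le17s^2+4\eta^2\bar s^2\le\eta^2\|g(0)\|^2.$$
3. On a bad block, it takes the exact step.

All these steps satisfy (3.1)–(3.3).

After $1+\lceil\log_2(1/\eta)\rceil$ consecutive good blocks we have $s=\bar s$. Each bad block therefore accounts for at most $3+\log_2(1/\eta)\le3/\eta^2$ steps of types 2 and 3.

*Bad blocks are rare.* Suppose that $\|x^W\|^2\ge\frac34|W|$. The indicators of membership in $S$ are negatively correlated. Hence $|S\cap C_j|$ has mean $\lambda$ and variance at most $\lambda$, while $\nu$ has mean at least $\tau/2$ and variance at most $\tau$. By Chebyshev's inequality, one of the first two requirements fails with probability at most $4/\lambda+8/\tau$.

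For the third requirement, reveal $S$ one cluster at a time. As long as at most $\tau/2$ elements have been found, there remain $\tau'\in[\tau/2,\tau]$ elements among $N'$ positions, where $N'-m\ge3N/4$. The next cluster then contains exactly one element with probability

$$\frac{m\tau'}{N'}\prod_{l=1}^{m-1}\Big(1-\frac{\tau'-1}{N'-l}\Big)\ge\frac\lambda2\Big(1-\frac{4p}3\Big)^m\ge\exp(-3\lambda)\ge\tau^{-1/4}.$$

Here we used $p\le1/2$. By Markov's inequality, the clusters contain more than $\tau/2$ elements with probability at most $2J\lambda/\tau$. So the third requirement fails with probability at most $(1-\tau^{-1/4})^J+2J\lambda/\tau$. In total, a block is bad with conditional probability at most $C/\lambda$.

*Progress is slow.* A step of type 1 decreases $\|x^W\|^2$ by at most $2\bar\gamma\tau$, and any other step decreases it by at most $2\mu\tau$. Stop the process when $\|x^W\|^2$ first falls below $\frac34|W|$. The expected decrease in the first $k$ steps of the stopped process is at most

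$$k\Big(2\bar\gamma\tau+2\mu\tau\cdot\frac3{\eta^2}\cdot\frac C\lambda\Big)\le\frac{Ck\mu\tau}{\eta^2\lambda}.$$

By Markov's inequality, (6.2) holds for all $k\le c\eta^2\lambda N/(\tau\mu)$. ∎

Combining this with Lemma 3.2 and Theorem 5.5(i) answers the question of Section 1.

**Corollary 6.3.** *Fix $\xi\le1/4$ and $\eta_0<1$. Let $\rho=L$, $\eta\le\eta_0$, $N\ge2\tau$ and $L/\mu\ge\max\{1,\log2\tau\}$. Consider all problems (1.1) with quadratic $f$ satisfying (2.1) and with quadratic growth constant $\mu$, all starting points, and all inner solvers. The worst-case halving time of Algorithm 1 is*

$$\Theta\Big((1+\eta^2\log\tau)\,\frac{NL}{\tau\mu}\Big),$$

*with constants depending only on $\xi$ and $\eta_0$.*

### 6.3. Fixed partitions

Now change Step 2, so that $S_k$ is drawn uniformly from a fixed partition into blocks of size $\tau$.

**Theorem 6.4.** *Let $\eta^4\tau\ge1024$ and $\mu\le\tau^{-2}$. There are a dimension $N$, a problem (6.1) and a partition for which exact solves have halving time at most $2N/(\tau\mu)$, while some inner solver has halving time at least $c\eta^4N/\mu$.*

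*Proof.* Put $h_0=\lfloor\tau/4\rfloor$, $n=\lfloor\eta^4h_0/16\rfloor\ge8$ and $N=n\tau$. Take blocks $B_1,\dots,B_n$ and $n$ clusters. Cluster $C_j$ has $h_0$ coordinates in $B_j$ and one in every other block. At least half of each block is left for $W$.

An exact step at least halves every $|s_l|$, and divides the sampled part of $x^W$ by $1+\mu$. Hence $\mathbf E_k\Delta_{k+1}\le(1-\mu/(2n))\Delta_k$, which proves the first claim.

Let $j_k$ be the index drawn at iteration $k$, and put $j_{-1}=1$. The slow solver maintains $s_{j_{k-1}}(x_k)=0$, with all other cluster sums equal to $\bar s$. While all entries of $x^W$ are at least $7/8$, it uses the following two rules. Afterwards it solves exactly.

1. If $j_k\ne j_{k-1}$, it transfers from $j_k$ to $j_{k-1}$ with $s'=\bar s$ and $\gamma=\bar\gamma$. Here $P=(n-2)\bar s^2$, so
$$\|g(t)\|^2\le(n+3+\tfrac12\eta^2h_0)\bar s^2\le\eta^2\|g(0)\|^2.$$
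2. If $j_k=j_{k-1}$, it uses $s=s'=0$ and $\gamma=\gamma^*$. Then
$$\|g(t)\|^2\le n\bar s^2\le\tfrac18\eta^2\mu^2\tau\le\eta^2\|g(0)\|^2.$$

As long as these rules apply, the entries of $x_k$ in $W\cap B_j$ are at least $1-X_j$, where

$$X_j=\sum_{l<k}\big(\bar\gamma\,\mathbf 1[j_l=j]+\mu\,\mathbf 1[j_l=j_{l-1}=j]\big).$$

Since $\bar\gamma\le4\mu/n$, for $k\le n^2/(100\mu)$ we have $\mathbf EX_j\le5k\mu/n^2+\mu/n\le1/16$.

The summands lie in $[0,2\mu]$, and nonadjacent summands are independent. Thus $\operatorname{Var}X_j\le6\mu\,\mathbf EX_j$, and Chebyshev's inequality gives

$$\mathbf P\big(\max_jX_j>\tfrac18\big)\le96n\mu\le\tfrac14.$$

As $(7/8)^2>3/4$, condition (6.2) holds. The halving time is therefore at least $n^2/(100\mu)\ge c\eta^4N/\mu$. ∎

On the same problem, with $\eta$ and $\xi$ fixed, Theorem 5.5 shows that resampled blocks give halving time $O(N\log\tau/(\tau\mu))$ for every inner solver.

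## 7. Conclusion

With freshly sampled blocks, the relative residual test costs a worst-case factor of order $1+\eta^2\log\tau$ in outer iterations. With a fixed partition it can cost a factor of order $\tau$. The difference arises because a fresh block also tests the coordinates that it does not contain.

The results concern orders of growth, and the constants have not been optimized. In particular, the logarithm in Theorem 6.2 becomes visible only for very large $\tau$. We do not claim that the dependence of $\kappa$ on $1-\eta$ is sharp. Finally, the slow solvers of Section 6 are adversarial, and it remains open whether a specific solver such as conjugate gradients always avoids the logarithm.
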